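# Steady State of an Annealed Inhibitory Network by Elementary Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Krapivsky and Redner on the stationary rate equation for non-leaky integrate-and-fire neurons, where each spike lowers the voltages of $K$ randomly drawn neurons by $\Delta$. This equation has two conserved currents. The first determines the unique steady state. Together the two yield a contraction, which gives the exponential voltage tail, its amplitude and an error bound, without Laplace inversion or renewal theory. For a neuron driven by Poisson input at the steady-state rate, a single image term gives the lifetime distribution, its mean $1+K\Delta$, and the decay rate of the survival probability.

## I. Introduction

Neurons that interact through finite inhibitory pulses have been studied both through their firing statistics [1] and through the stability of the networks they form [2]. A particularly clean model was introduced by Krapivsky and Redner [3], who found its stationary voltage distribution and the lifetime distribution of a single neuron. The purpose of this note is to prove their results with as little machinery as possible.

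In the model, the voltage $V$ of each neuron rises at unit speed. On reaching $V=1$ the neuron fires, returns to $V=0$, and lowers the voltages of $K$ freshly drawn neurons by $\Delta$. Here $K$ and $\Delta$ may be any positive numbers. As in [3], we work with the rate equation of the infinite network. A *steady state* is a probability density $P(V)$ that vanishes for $V>1$ and satisfies

$$
P'(V)=P_1\,[\delta(V)-\delta(V-1)]+r\,[P(V+\Delta)-P(V)],\qquad r=KP_1. \tag{1}
$$

The second delta function only records the drop of $P$ from $P_1=P(1)$ to zero. By Eq. (1), $P$ is absolutely continuous apart from its jumps at $0$ and $1$, and we take it to be continuous on $[0,1]$. Again as in [3], a tagged neuron receives inhibitory inputs according to a Poisson process of rate $r$.

The theorem to be proved has two parts, each valid for all $K,\Delta>0$.

**(i)** *There is exactly one steady state. Let $\lambda$ be the unique positive root of $K(e^{\lambda\Delta}-1)=\lambda(1+K\Delta)$. Then, for $\mathrm{Re}\,s>-\lambda$,*

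$$
P_1=\frac1{1+K\Delta},\qquad
\mathcal P(s)\equiv\int_{-\infty}^1e^{sV}P(V)\,dV=\frac{e^s-1}{K(e^{-s\Delta}-1)+s(1+K\Delta)}, \tag{2}
$$

*with the limiting value $1$ at $s=0$. Moreover,*

$$
\lim_{V\to-\infty}e^{-\lambda V}P(V)=A\equiv\frac{1-e^{-\lambda}}{\lambda\Delta(1+K\Delta)-1}. \tag{3}
$$

**(ii)** *A tagged neuron that is reset at time $0$ almost surely fires again. It does so at one of the times $t_n=1+n\Delta$, $n\ge0$, with probabilities*

$$
F_n=\frac{r^n(1+n\Delta)^{n-1}}{n!}\,e^{-r(1+n\Delta)}. \tag{4}
$$

*Its mean lifetime $\langle t\rangle$, and the probability $S(t)$ that it has not fired by time $t$, obey*

$$
\langle t\rangle=1+K\Delta,\qquad
\lim_{t\to\infty}\frac{\ln S(t)}{t}=-\frac1\tau,\qquad
\tau=-\frac{\Delta}{P_1+\ln(1-P_1)}. \tag{5}
$$

In [3], the tail (3) is read off from a pole of $\mathcal P$. Completing that argument requires control of the other complex poles and of the inversion integral. The law (4) is reached there through nested integrals over input times, which are evaluated by a contour integral.

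The simplest alternative known to us is to assemble classical results on the M/D/1 queue. Equation (2) is then a variant of the Pollaczek–Khinchine formula. The tail (3) is a Cramér–Lundberg estimate, whose standard proof rests on the key renewal theorem [4]. The law (4) is of Borel–Tanner type and follows from the ballot theorem [5,6], and its mean follows from Wald's identity.

The proof below invokes none of these results. Its main saving is in the tail, where the renewal theorem is replaced by the subtraction of two equations. This step has two antecedents. First integrals attached to real characteristic roots are a known tool for delay equations [7], and Philos and Purnaras [8] use two such roots at once. Subtracting a conserved quantity to expose a contraction is an analytic form of Doeblin's argument, familiar from age-structured population equations [9,10]. We observe that both ingredients come directly from Eq. (1), by one differentiation, and that they give a pointwise bound with no auxiliary evolution equation.

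Part (i) is proved in Sec. II and part (ii) in Sec. III. Section IV is a summary, and the Appendix recovers the subsidiary formulas of [3].

## II. Conserved Currents and the Steady State

Let $P$ be a steady state, and let $\mu$ be a real root of

$$
re^{\mu\Delta}=r+\mu. \tag{6}
$$

To this root we attach the current

$$
J_\mu(V)=e^{-\mu V}P(V)-(r+\mu)\int_V^{V+\Delta}e^{-\mu y}P(y)\,dy .
$$

By Eqs. (6) and (1),

$$
J_\mu'(V)=e^{-\mu V}\,[P'(V)+rP(V)-rP(V+\Delta)]=P_1\,[\delta(V)-e^{-\mu}\delta(V-1)].
$$

Since $J_\mu$ vanishes for $V>1$, it follows that

$$
J_\mu(V)=\begin{cases}P_1e^{-\mu}, & 0\le V\le1,\\ P_1(e^{-\mu}-1), & V<0.\end{cases} \tag{7}
$$

All of part (i) comes from this identity.

We begin with the root $\mu=0$, for which Eq. (7) is the usual balance of level crossings [11]:

$$
P=P_1\chi+LP,\qquad (Lf)(V)\equiv r\int_0^\Delta f(V+u)\,du, \tag{8}
$$

where $\chi$ is the indicator function of $[0,1]$. Integrating over all $V$ gives $1=P_1+r\Delta=P_1(1+K\Delta)$. This fixes $P_1$ and $r$, and shows that

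$$
\rho\equiv r\Delta=1-P_1<1 .
$$

The difference $D$ of two steady states therefore obeys $D=LD$. Hence $\int|D|\le\rho\int|D|$, and $D=0$.

For existence, take these values of $P_1$ and $r$ and iterate Eq. (8), as in Beneš's series for the waiting time in a queue [12]:

$$
P=P_1\sum_{n\ge0}L^n\chi .
$$

The function $L^n\chi$ lies between $0$ and $\rho^n$ and has integral $\rho^n$. For $n\ge1$ it is continuous and vanishes on $[1,\infty)$. Thus $P$ is a bounded probability density that vanishes for $V>1$ and has $P(1)=P_1$. It solves Eq. (8), whose derivative is Eq. (1).

We turn to the tail. A nonzero root $\lambda$ of Eq. (6) is a solution of

$$
r\int_0^\Delta e^{\lambda u}\,du=1. \tag{9}
$$

The left-hand side is strictly increasing and unbounded in $\lambda$, and equals $\rho<1$ at $\lambda=0$. So there is exactly one such root, and it is positive. Dividing Eq. (6) by $P_1$ identifies it with the $\lambda$ of part (i). Put $c=r+\lambda=re^{\lambda\Delta}$. Since $re^{\lambda u}<c$ for $u<\Delta$, Eq. (9) also gives $c\Delta>1$.

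Now let $h(V)=e^{-\lambda V}P(V)$. For $V<0$, the cases $\mu=0$ and $\mu=\lambda$ of Eq. (7) read

$$
h(V)=r\int_0^\Delta e^{\lambda u}\,h(V+u)\,du, \tag{10}
$$

$$
h(V)=c\int_0^\Delta h(V+u)\,du-P_1(1-e^{-\lambda}). \tag{11}
$$

Every constant solves Eq. (10). The constant that solves Eq. (11) is $P_1(1-e^{-\lambda})/(c\Delta-1)$, and this equals $A$ because $c\Delta-1=\lambda\Delta-P_1$. Thus $g=h-A$ satisfies the homogeneous forms of both equations. Subtracting $e^{-\lambda\Delta}$ times the second from the first, we obtain

$$
(1-e^{-\lambda\Delta})\,g(V)=r\int_0^\Delta(e^{\lambda u}-1)\,g(V+u)\,du .
$$

The kernel on the right is nonnegative and has integral $1-\rho$. Consequently

$$
|g(V)|\le\gamma\sup_{[V,V+\Delta]}|g|\quad (V<0),\qquad \gamma=\frac{1-\rho}{1-e^{-\lambda\Delta}}, \tag{12}
$$

and $\gamma<1$ because $\rho e^{\lambda\Delta}=c\Delta>1$.

It remains to iterate this bound. Let $M$ be the supremum of $|g|$ on $[0,\Delta]$. On any interval $[-R,\Delta]$ the supremum $B$ of $|g|$ is finite and obeys $B\le\max(M,\gamma B)$, so $B\le M$. Induction with Eq. (12) now gives $|g(V)|\le M\gamma^{n+1}$ for $V<-n\Delta$. Therefore

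$$
\bigl|e^{-\lambda V}P(V)-A\bigr|\le M\gamma^{|V|/\Delta}\qquad(V<0), \tag{13}
$$

which is Eq. (3) with an exponentially small error.

In particular, $\mathcal P(s)$ converges for $\mathrm{Re}\,s>-\lambda$. Multiplying Eq. (8) by $e^{sV}$ and integrating gives

$$
\Bigl[1-r\int_0^\Delta e^{-su}\,du\Bigr]\mathcal P(s)=P_1\int_0^1e^{sV}\,dV. \tag{14}
$$

The bracket is nonzero in this half-plane, by comparison with Eq. (9). Evaluating the two integrals gives Eq. (2) and completes part (i).

## III. Lifetime of a Single Neuron

Let the tagged neuron start at an arbitrary distance $x>0$ below threshold, and let $F_n(x)$ be the probability that it first fires after exactly $n$ inputs. Such a firing takes place at time $x+n\Delta$. To survive until time $t$, the neuron needs more than $(t-x)/\Delta$ inputs. The number of inputs has mean and variance $rt$, and $r<1/\Delta$, so by Chebyshev's inequality the survival probability tends to zero. Thus

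$$
\sum_{n\ge0}F_n(x)=1\qquad\text{for every }x>0. \tag{15}
$$

It pays to label the starting point by the firing time, so we write $f_n(t)=F_n(t-n\Delta)$ for $t>n\Delta$. Clearly $f_0(t)=e^{-rt}$. For $n\ge1$, the first input must arrive at some time $t-u<t-n\Delta$. It leaves the neuron at distance $u-(n-1)\Delta$ below threshold, so

$$
f_n(t)=\int_{n\Delta}^t re^{-r(t-u)}f_{n-1}(u)\,du .
$$

Equivalently,

$$
\dot f_n=r\,(f_{n-1}-f_n),\qquad f_n(n\Delta)=0\qquad(n\ge1). \tag{16}
$$

These conditions determine $f_1,f_2,\dots$ in turn.

The differential equations in (16) are those of the Poisson probabilities $\Pi_n(t)=e^{-rt}(rt)^n/n!$, where we set $\Pi_n=0$ for $n<0$. The shifted sequence $\Pi_{n-1}$ obeys them too. On the boundary $t=n\Delta$, the ratio of these two solutions is $rt/n=\rho$, *independently of $n$*. A single image of strength $\rho$ therefore meets all the boundary conditions, and it leaves $f_0=\Pi_0$ unchanged:

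$$
f_n(t)=\Pi_n(t)-\rho\,\Pi_{n-1}(t)=\frac{t-n\Delta}{t}\,\Pi_n(t). \tag{17}
$$

At $t=t_n$ this gives $F_n\equiv F_n(1)=\Pi_n(t_n)/t_n$, which is Eq. (4). Formula (17) is the Poisson analog of writing a ballot number as a difference of binomial coefficients [13]. The system (16) and its solution also arise when a Poisson process must stay below a line [14,15].

The same formula gives the mean lifetime. The first expression in Eq. (17) telescopes:

$$
t_nF_n=\Pi_n(t_n)=\sum_{k=0}^n\rho^kf_{n-k}(t_n)=\sum_{k=0}^n\rho^kF_{n-k}(1+k\Delta).
$$

All terms are nonnegative, so we may sum over $n$ and apply Eq. (15) for each $k$:

$$
\langle t\rangle=\sum_{n\ge0}t_nF_n=\sum_{k\ge0}\rho^k=\frac1{P_1}=1+K\Delta. \tag{18}
$$

This summation is essentially the one used for the moments of the generalized Poisson distribution [16].

Finally, $S(t)=1$ for $t<1$, while on each interval $t_{m-1}\le t<t_m$ the survival probability has the constant value $S_m=\sum_{n\ge m}F_n$. Write $\simeq$ when the ratio of two quantities tends to one. For fixed $K$ and $\Delta$, Stirling's formula and $(1+n\Delta)^{n-1}\simeq e^{1/\Delta}(n\Delta)^{n-1}$ turn Eq. (4) into

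$$
F_n\simeq C\,n^{-3/2}q^n,\qquad q=\rho e^{1-\rho}<1,\qquad C=\frac{e^{P_1/\Delta}}{\Delta\sqrt{2\pi}} .
$$

By monotone convergence, $\sum_{j\ge0}(1+j/m)^{-3/2}q^j\to(1-q)^{-1}$ as $m\to\infty$. Hence

$$
S_m\simeq\frac{C}{1-q}\,m^{-3/2}q^m. \tag{19}
$$

Since $m=t/\Delta+O(1)$ and $\ln q=P_1+\ln(1-P_1)$, this proves Eq. (5) and completes part (ii). Equation (19) also makes precise the relation $S(t)\propto e^{-t/\tau}$ of [3]: the rate is exact, and the prefactor is of order $t^{-3/2}$.

## IV. Summary

The steady state of the annealed rate equation follows from the current identity (7), and the lifetime statistics of a Poisson-driven neuron follow from the image formula (17). Beyond elementary analysis and the definition of the Poisson process, the proof uses only Chebyshev's inequality and Stirling's formula.

Relative to [3], it dispenses with the nested integrals, the contour integrals, and the passage from a pole to a tail. Relative to the queueing route, it dispenses with that route's one deep ingredient, the key renewal theorem, and obtains the error bound (13) as well. The gain in Sec. III is more modest, since the classical ballot arguments [5,6] are already short. There the benefit is that one formula, found without guessing, supplies both the distribution and its mean.

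The relaxation to the steady state and the agreement with quenched coupling are numerical observations in [3], and we have not addressed them.

## Appendix: Subsidiary Formulas

Nothing in this Appendix is needed for (i) or (ii).

*The pole and the limits of $\lambda$.* By Eq. (13), $\mathcal P(s)-A/(s+\lambda)$ extends analytically past $s=-\lambda$. The simple pole with residue $A$ is thus a consequence of the tail. With $z=\lambda\Delta$, Eq. (9) becomes $(e^z-1)/z=1+(K\Delta)^{-1}$. Expanding at small $z$ gives $\lambda\simeq2/(K\Delta^2)$ as $K\Delta\to\infty$. Taking logarithms gives $\lambda\simeq\Delta^{-1}\ln[1/(K\Delta)]$ as $K\Delta\to0$.

*Random decrements.* Suppose that $\Delta$ is drawn from a distribution on a bounded subset of $(0,\infty)$, so that $P(V+\Delta)$ in Eq. (1) is averaged over $\Delta$. Averaging the integrals in $J_0$ and $L$ in the same way preserves Eq. (8). The existence and uniqueness argument then applies with $\rho=r\langle\Delta\rangle$ and gives $P_1=(1+K\langle\Delta\rangle)^{-1}$. The averaged Eq. (14) gives Eq. (2) for $\mathrm{Re}\,s\ge0$, with $\Delta$ and $e^{-s\Delta}$ replaced by their means.

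*Input counts.* Return to constant $\Delta$, and let $Q_k(t)$ be the probability that a neuron reset at time $0$ has received $k$ inputs by time $t$ without firing. Take $t_{m-1}\le t<t_m$. Removing the histories that fired at one of $t_0,\dots,t_{m-1}$ gives, for every $k$,

$$
Q_k(t)=\Pi_k(t)-\sum_{n=0}^{m-1}F_n\,\Pi_{k-n}(t-t_n).
$$

A survivor at time $t$ has received at least $m$ inputs. It fires at $t_m$ precisely when it has received exactly $m$ and receives no more before $t_m$. Thus $F_m=Q_m(t)\,e^{-r(t_m-t)}$, that is,

$$
Q_m(t)=r^me^{-rt}\,T_m,\qquad T_m=\frac{(1+m\Delta)^{m-1}}{m!}.
$$

Each ordered list of $m$ input times has probability density $r^me^{-rt}$, so $T_m$ is the volume of the set of admissible lists, which is the nested integral of [3]. The two generating-function identities for $T_m$ in that paper amount to $\sum F_n=1$ and $\sum nF_n=K$, which follow from Eqs. (15) and (18).
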